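# A Note on the Cost of Testing for One More Mixture Component

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $\mathcal F_k$ be a class of mixtures of at most $k$ normal densities on $\mathbb R^d$. Given $n$ observations from a density $f\in\mathcal F_{k+1}$, we ask how far $f$ must be from $\mathcal F_k$, in $L_1$, for a test of uniform level to detect the last component. We determine this distance, up to factors polylogarithmic in $nkd$, for all $k\ge1$, $d\ge8$ and $n\ge\exp(C\log^2(kd))$. It is $\sqrt{kd/n}$ when the covariance matrices equal the identity, and $\sqrt{kd^2/n}$ when they are unknown but bounded below by the identity. In these models, testing for one more component is therefore essentially as hard as estimating the whole mixture: the cost is the total number of parameters, not the number of added ones. For unrestricted covariance matrices, we prove the same $\sqrt{kd^2/n}$ lower bound when $d\ge100k$ and $n$ is sufficiently large.**

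***Index Terms*—Hypothesis testing, minimax lower bounds, mixture densities, model order, Wilks phenomenon.**

## I. Introduction

Let $\mathcal F_k$ be a class of mixtures of at most $k$ normal densities on $\mathbb R^d$, and let $X_1,\dots,X_n$ be drawn independently from a density $f\in\bigcup_k\mathcal F_k$. The order of $f$ is
$$k^*=\min\{k\ge1:f\in\mathcal F_k\}.$$
The basic question about $k^*$ is to test $k$ components against $k+1$. The likelihood ratio statistic for this problem is not asymptotically chi-square, and its calibration has required both bootstrap methods (McLachlan [1]) and a special limit theory (Dacunha-Castelle and Gassiat [2]).

Biau and Devroye [3] avoid these difficulties by working with densities instead of parameters. Their test compares minimum distance estimates (Devroye and Lugosi [4]), and its threshold is of order $\sqrt{\mathcal V_k/n}$, where $\mathcal V_k$ is a Vapnik-Chervonenkis dimension attached to $\mathcal F_k$. It thus pays for estimating the entire model.

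One would expect this to be wasteful. In regular nested families, only the difference of the two dimensions matters (Wilks [5]). The same holds in some singular problems. If a $d\times d$ matrix is observed with independent $N(0,1/n)$ errors, its $(k+1)$st singular value separates rank $k$ from rank $k+1$ at Frobenius distance $C\sqrt{d/n}$, whatever $k$, although the estimation error is of order $\sqrt{kd/n}$. For mixtures with identity covariance, the known lower bound in $L_1$ is also $\sqrt{d/n}$, obtained by testing one component against two (Diakonikolas, Kane, and Stewart [6]).

We show that this expectation is false for normal mixtures of dimension at least eight, with known covariance or with covariances bounded below. Even when $f$ is known to have at most one extra component, no test improves by more than logarithmic factors on estimating $f$ and measuring the distance from the estimate to $\mathcal F_k$, once $n\ge\exp(C\log^2(kd))$. To our knowledge, no lower bound on the $L_1$ separation of adjacent orders that grows with $k$ was previously available.

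Section II sets up the problem and lists the results we borrow. Section III states the theorems and discusses earlier work. Section IV contains the proofs.

## II. The testing problem

### A. Presentation

The members of $\mathcal F_k$ are the densities of $\sum_{i\le k}\omega_iN(\mu_i,\Sigma_i)$, with arbitrary weights and means. We consider three models, in each of which $D$ is the order of the number of parameters per component.

- *Model I:* $\Sigma_i=I$, and $D=d$.
- *Model II:* $\Sigma_i\succeq I$, and $D=d^2$.
- *Model III:* $\Sigma_i$ is any positive definite matrix, and $D=d^2$.

A lower bound on the covariances is the usual way to keep the likelihood bounded. Any fixed positive definite lower bound reduces to Model II by a linear change of variables.

Fix $\alpha\in(0,1/2)$, and consider
$$\mathbf H_0:f\in\mathcal F_k\qquad\text{versus}\qquad\mathbf H_1(\rho):f\in\mathcal F_{k+1},\quad\inf_{g\in\mathcal F_k}\int|f-g|\ge\rho .$$
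The *separation distance* $\rho_n(k,d)$ is the infimum of the $\rho$ for which some test errs with probability at most $\alpha$ at every density of $\mathbf H_0$ and of $\mathbf H_1(\rho)$.

We write $\varphi$ for the standard normal density in any dimension. For a density $g$, we set $\|F\|_g^2=\int|F|^2/g$, so that $\int|F|\le\|F\|_g$.

### B. Some useful results

Ashtiani *et al.* [7] show that a mixture of $k$ normal densities can be estimated within $L_1$ distance $\delta$, with probability $1-\alpha$, from $(kd^2/\delta^2)\,\mathrm{polylog}(kd/(\delta\alpha))$ observations. For diagonal covariances, $d^2$ may be replaced by $d$. Hence each model has an estimate $\hat f$ with
$$\sup_{f\in\mathcal F_{k+1}}\mathbf P\Big\{\int|\hat f-f|>\delta_n\Big\}\le\alpha,\qquad\delta_n=C\log^C(nkd)\sqrt{\frac{kD}n}.\tag{1}$$

For lower bounds we use Le Cam's argument. If priors on $\mathbf H_0$ and $\mathbf H_1(\rho)$ give marginal laws of the sample at $L_1$ distance less than $2(1-2\alpha)$, then $\rho_n\ge\rho$. We also use
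$$\Big(\int|f^{\otimes n}-g^{\otimes n}|\Big)^2\le\exp\big(n\|f-g\|_g^2\big)-1.\tag{2}$$

Three more standard facts are needed.

- A $1$-Lipschitz function $F$ of a uniform point of the unit sphere of $\mathbb R^r$, or of $SO(r)$ with the Hilbert-Schmidt metric, satisfies $\mathbf P\{|F-\mathbf EF|>s\}\le2e^{-crs^2}$ (Meckes [8], Chapter 5).
- By Gaussian hypercontractivity (Janson [9], Chapter 5), a polynomial $F$ of degree at most four, in any number of variables, satisfies
$$\Big(\int F^2\varphi\Big)^{1/2}\le C\int|F|\varphi.\tag{3}$$
- Finite normal mixtures are identifiable (Yakowitz and Spragins [10]).

## III. Results

*Theorem 1:* There are constants $c,C>0$, depending only on $\alpha$, such that in Models I and II, for all $k\ge1$, $d\ge8$ and $n\ge\exp(C\log^2(kd))$,
$$\frac{c}{\log^4(kd)}\sqrt{\frac{kD}n}\ \le\ \rho_n(k,d)\ \le\ C\log^C(nkd)\sqrt{\frac{kD}n}.$$

*Remark 1:* In terms of sample size, testing at a distance $\rho\le\exp(-C\log^2(kd))$ requires at least $ckD/(\rho^2\log^8(kd))$ observations. By (1), this many suffice, up to logarithmic factors, to estimate $f$ within $\rho$.

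*Remark 2:* The null densities in the proof have order exactly $k$, so the lower bound applies to the hypothesis $\{k^*=k\}$ of [3], with the level required uniformly. It also applies to every estimator of $k^*$, since such an estimator defines a test.

The next theorem shows that, in high dimension, the phenomenon does not come from the constraint on the covariances.

*Theorem 2:* In Model III, for all $k\ge1$, $d\ge100k$ and $n\ge n_0(k,d,\alpha)$,
$$\rho_n(k,d)\ge\frac{c}{\log^4(kd)}\sqrt{\frac{kd^2}n},$$
where $c>0$ depends only on $\alpha$.

*Remark 3:* The proof gives no explicit $n_0$. Our results do not cover $d<8$, Model III with $d<100k$, or the exact logarithmic factors.

Most of the theory of order selection keeps $f$ fixed as $n$ grows. This is the case in [2] and [3], in the work of Chambaz [11] on error exponents, and in that of Gassiat and van Handel [12] on minimal penalties. Uniform results were obtained recently by Liu and Zhang [13] and by Gassiat and Naulet [14]. They separate the hypotheses through the weights and the distances between the means, and find a cost exponential in $k$. That cost reflects how close two densities with well-separated parameters can be. Their lower bounds compare two fixed mixtures, or one atom with two atoms in a random direction, and so do not produce the factor $\sqrt k$ at a given $L_1$ distance.

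The usual way to gain such a factor is to place many independent perturbations side by side. Each perturbation, however, normally uses a new component, and we have only one to spend. We therefore build a mixture with two almost indistinguishable representations, having $k$ and $k+1$ components. Both consist of small clusters along a line. The first can be perturbed without new components at the odd-numbered clusters, and the second at the even-numbered ones. A counting argument shows that every nearby $k$-mixture is of the first kind. Thus saving one component displaces all the perturbations at once.

Several ingredients are borrowed. The cancellation of alternating normal densities on a lattice was used by Moitra and Valiant [15]. Perturbations in a random direction appear in [6], and priors with matching moments go back to Lepski, Nemirovski, and Spokoiny [16]. The function $\psi$ below is of the type introduced by Ingham [17]. That the two parity classes of a cube share their low moments is folklore.

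## IV. Proofs

Let $m$ be the smallest even integer that is at least $C_0\log(kd)$, and put
$$h=\frac1m,\qquad\Lambda=e^{\pi^2m^2/2},\qquad\varepsilon=c_0\sqrt{\frac{kD}n},\qquad t^5=\frac{\Lambda^{0.8}}{\sqrt n}.$$
We take $c_0\in(0,1)$ small and $C_0$ large, depending on $\alpha$. In this section $c$ and $C$ are absolute constants.

The letter $Q$ stands for any quantity bounded by $e^{C'm^2}$, with $C'$ depending only on $\alpha$. It absorbs fixed powers of $k$, $d$ and $\Lambda$. In particular,
$$\varepsilon\le t^5\le Q\varepsilon,\qquad nt^{10}\le Q.$$
The assumption on $n$ makes every term $Q\sqrt t$ as small as we wish. We shall prove that $\rho_n\ge c\varepsilon/m^4$.

### A. The two priors

Let $r=\lfloor(d-6)/2\rfloor$, and write a point as $(x,z,y)\in\mathbb R\times\mathbb R^5\times\mathbb R^{2r}$. If one coordinate is left over, we make it standard normal under both priors and integrate it out. This preserves the models and does not increase $L_1$ distances.

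*The variable $y$.* We define a random $V$ and laws $\Gamma_{V,\lambda}$ for $|\lambda|\le1$.

- In Model I, $\tau^2=\varepsilon$, $V$ is uniform on the unit sphere of $\mathbb R^{2r}$, and $\Gamma_{V,\lambda}$ is the point mass at $\tau\lambda V$.
- In Model II, $\tau^2=\varepsilon/(r+2)$, $V=\left(\begin{smallmatrix}0&U\\U^T&0\end{smallmatrix}\right)$ with $U$ uniform on $SO(r)$, and $\Gamma_{V,\lambda}=N(0,\tau(I+\lambda V))$.

Put $G_{V,\lambda}=\Gamma_{V,\lambda}*\varphi$. At $\lambda=0$ neither law depends on $V$, and we write $\Gamma_0$ and $G_0$. Let
$$H_V=\tfrac12(G_{V,1}+G_{V,-1})-G_0 .$$

*Proposition 1:* (i) In the norm $\|\cdot\|_{G_0}$,
$$G_{V,\lambda}=G_0+\lambda G'_V+\lambda^2H_V+O(Q\tau^3),$$
where $\|G'_V\|_{G_0}\le Q\tau$ and $\|H_V\|_{G_0}\le Q\tau^2$.

(ii) For independent copies $V,V'$,
$$\kappa:=\int H_VH_{V'}/G_0\le\varepsilon^2Y/D+Qt^{15},$$
where $Y\ge0$ and $\mathbf Ee^{cY}\le2$.

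*Proof:* Let $\bar\tau=\tau/(1+\tau)$. In Models I and II respectively, $\int G_{V,\lambda}G_{V',\lambda'}/G_0$ equals
$$\exp\big(\tau^2\lambda\lambda'\langle V,V'\rangle\big)\qquad\text{and}\qquad\det\big(I-\bar\tau^2\lambda\lambda'VV'\big)^{-1/2}.$$
Taking $V'=V$ shows that the Taylor coefficients of $\lambda\mapsto G_{V,\lambda}$ are orthogonal, and that the $j$th has norm at most $(\sqrt r\,\tau)^j$. This gives (i).

In Model I, $\kappa=\cosh(\varepsilon\langle V,V'\rangle)-1\le\varepsilon^2\langle V,V'\rangle^2$, and (ii) follows from concentration on the sphere. In Model II, expanding the determinant gives
$$\kappa=\tfrac12\bar\tau^4\big\{(\operatorname{tr}\Omega)^2+\operatorname{tr}\Omega^2\big\}+O(Q\tau^6),$$
where $\Omega=UU'^T$ is uniform on $SO(r)$. Both traces are $2\sqrt r$-Lipschitz functions of $\Omega$, with means $0$ and $1$ if $r\ge3$. For $r\le2$ they are bounded. Since $\bar\tau^4\le C\varepsilon^2/D$, concentration gives (ii). ■

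*The variable $z$.* For $u\in\{-1,1\}^5$, let $\chi(u)=u_1\cdots u_5$. Put
$$A=\{\chi=1\},\qquad B=\{\chi=-1\},\qquad b=(-1,\dots,-1)\in B.$$
The $16$ multilinear monomials of degree at most two are orthogonal on $A$, and also on $B$. Hence quadratic polynomials interpolate all functions on either set. Cubic polynomials interpolate all functions on $A\cup\{b\}$, because $u_1u_2-u_3u_4u_5$ vanishes on $A$ but not at $b$.

As $A\cup\{b\}$ has $17$ points, we can fix numbers $(\lambda_u)_{u\in A\cup\{b\}}$ with
$$\sum_u\lambda_u^2=1,\qquad\sum_u\lambda_uP(u)=0\quad\text{whenever }\deg P\le2.\tag{4}$$

Let $q_u(z)=\varphi(z-tu)$, and let $q$ be the average of these $32$ densities. Then
$$q_u(z)=q(z)\prod_{a=1}^5\big(1+u_a\eta(z_a)\big),\qquad\eta(z_a)=\tanh(tz_a).\tag{5}$$
Under $q$, the $\eta(z_a)$ are independent and centered, with variance at most $Ct^2$.

*The variable $x$.* Assume for now that $k\ge1000m^3$. Put $S=k/(200m)\ge5m^2$. Choose an integer $M\in[S/4,S/2]$ with $M\equiv k-16\pmod{32}$, and define $N$ by
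$$16(2N+1)+M=k.\tag{6}$$
Then $5Sm\le N\le7Sm$. We call the integers $|j|\le N$ *sites* and the pairs $(j,u)$ *cells*. Let
$$J=\{0,\dots,2M\},\qquad w_j=\exp\big(1-j^2/(2S^2)\big).$$
We have $w_j\ge1/Q$ at all sites, and $1\le w_j\le e$ on $J$.

For $\iota\in\{0,1\}$, give the cells the weights
$$\gamma_\iota(j,u)=\frac{w_j}Z\left(\frac{1-(-1)^{j+\iota}\chi(u)}2+\mathbf 1_{[u=b,\ j\in J]}\right).$$
The normalizing constant $Z$ does not depend on $\iota$, and $cS\le Z\le CS$.

Call $j\in J$ *open* if $j+\iota$ is odd. At an open site, the $17$ cells of $A\cup\{b\}$ have weight $w_j/Z$ each. Every other site has $16$ cells of positive weight. There are $M+\iota$ open sites, and hence $k+\iota$ cells of positive weight.

*The priors.* Let $K=\lfloor2M/m^2\rfloor\ge cS/m^2$. For $0\le\ell<K$, define the *window* $J_\ell=\{\ell m^2,\dots,\ell m^2+m\}\subset J$. Under prior $\iota$, draw independently, for each $\ell$,

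- a copy $V_\ell$ of $V$;
- a site $j_\ell\in J_\ell$, with $j_\ell-\ell m^2$ binomial $(m,1/2)$ conditioned on $j_\ell$ being open.

Put $\Gamma^{j,u}=\Gamma_{V_\ell,\lambda_u/\sqrt{w_j}}$ if $j=j_\ell$ and $u\in A\cup\{b\}$, and $\Gamma^{j,u}=\Gamma_0$ otherwise. The random density is
$$f=\gamma*\varphi,\qquad\gamma=\sum_{j,u}\gamma_\iota(j,u)\ \delta_{jh}\otimes\delta_{tu}\otimes\Gamma^{j,u}.$$
It belongs to the model and has order $k+\iota$.

### B. Proof of Theorem 1

The lower bound rests on two propositions, both for $k\ge1000m^3$.

*Proposition 2:* The marginal laws of the sample under the two priors are at $L_1$ distance less than $2(1-2\alpha)$.

*Proof:* We first replace $f$ by a simpler density, and then treat the windows one at a time. Let
$$\phi_\pm(x)=Z^{-1}\sum_{|j|\le N}(\pm1)^jw_j\varphi(x-jh),$$
and let $\bar\phi_\pm$ be the same sums over all $j\in\mathbb Z$. For fixed $x$, the function $j\mapsto w_j\varphi(x-jh)$ is proportional to a normal density of variance $(h^2+S^{-2})^{-1}\ge0.99m^2$. Poisson summation therefore gives $|\bar\phi_-|\le\varrho\bar\phi_+$, with $\varrho=C\Lambda^{-0.99}$.

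The tail $\phi_0=\bar\phi_+-\phi_+$ has integral at most $Ce^{-N^2/(2S^2)}\le C\Lambda^{-2}$. From $|\phi_-|\le\min(\phi_+,\varrho\phi_++2\phi_0)$ we get $\phi_-^2/\phi_+\le4\varrho^2\phi_++4\phi_0$. Thus
$$\int\phi_-^2/\phi_+\le C\Lambda^{-1.98}.\tag{7}$$

Let $f_*$ be the mixture with weights $(\gamma_0+\gamma_1)/2$ and with all $\Gamma^{j,u}=\Gamma_0$. In $f_*$, a site $j\in J$ has mass $17w_j/Z$ and $z$-density $\bar q=(16q+q_b)/17$. Define
$$\tilde f=f_*+Z^{-1}\sum_\ell\varphi(x-j_\ell h)\,\bar q(z)\,H_{V_\ell}(y).$$
Since $\int H_V=0$ and $H_V\ge-G_0$, this is a density, and $\tilde f\ge\frac{16}{17}f_*\ge\phi_+qG_0$. By (5),
$$f-\tilde f=\pm16\,\phi_-\,q\,G_0\prod_a\eta(z_a)+Z^{-1}\sum_\ell\varphi(x-j_\ell h)E_\ell(z,y).$$
Here, by Proposition 1(i) and in the norm $\|\cdot\|_{qG_0}$,
$$E_\ell=\sqrt{w_{j_\ell}}\Big(\sum_u\lambda_uq_u\Big)G'_{V_\ell}+\Big(\sum_u\lambda_u^2q_u-\bar q\Big)H_{V_\ell}+O(Q\tau^3).$$
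By (4) and (5), $\|E_\ell\|_{qG_0}\le Q(t^3\tau+t\tau^2+\tau^3)\le Qt^{11/2}$. Together with (7), this yields
$$n\|f-\tilde f\|_{\tilde f}^2\le Cnt^{10}\Lambda^{-1.98}+Qnt^{11}\le C\Lambda^{-0.38}+Qt.\tag{8}$$
By (2), replacing $f$ by $\tilde f$ changes each law of the sample by an arbitrarily small amount.

Under $\tilde f$, reveal for each observation the window it came from, if any. Window $\ell$ has probability $Z_\ell/Z$, where $Z_\ell=17\sum_{j\in J_\ell}w_j\ge m$. These labels, the observations outside the windows, and the $z$-coordinates inside them have the same law under both priors. By Chebyshev's inequality, all window counts satisfy $n_\ell\le2nZ_\ell/Z$, except with probability $Q/n$. Condition on such labels. The windows are then independent.

In window $\ell$, given $j_\ell h=\theta$, the pairs $(x,y)$ have joint density
$$F(\theta)=\mathbf E_V\Big\{g_\ell(x)G_0(y)+Z_\ell^{-1}\varphi(x-\theta)H_V(y)\Big\}^{\otimes n_\ell}.$$
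Here $g_\ell$ is a mixture of unit-variance normal densities centered in $[\ell m,\ell m+1]$. The map $F$ is an entire function of $\theta$ for the norm associated with $(g_\ell G_0)^{\otimes n_\ell}$, and
$$\|F(\theta)\|^2=\mathbf E\big(1+Z_\ell^{-2}\beta(\theta)\kappa\big)^{n_\ell},\qquad\beta(\theta)=\int\frac{|\varphi(x-\theta)|^2}{g_\ell(x)}\,dx.$$
For complex $\theta$ within distance one of $[\ell m,\ell m+1]$, convexity of $1/g_\ell$ in $g_\ell$ gives $\beta(\theta)\le C$. Also $n_\ell Z_\ell^{-2}\le Cn/(mS)\le Cn/k$. By Proposition 1(ii), for $c_0$ small,
$$\|F(\theta)\|^2\le\mathbf E\exp\big(Cc_0^2Y+Qt^5\big)\le4.$$
Cauchy's inequality now gives $\|F^{(m)}\|\le2\,m!$ on $[\ell m,\ell m+1]$.

The two laws of the data in window $\ell$ differ by
$$\pm2^{1-m}\sum_{i=0}^m(-1)^i\binom miF(\ell m+ih).$$
The sum is an $m$th finite difference, so this expression has norm at most $2^{2-m}h^mm!\le2^{2-m}$. The total $L_1$ distance over all windows is at most $4k2^{-m}$, which is small for $C_0$ large. ■

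*Proposition 3:* Every $f$ drawn from prior $1$ satisfies $\int|f-g|\ge c\varepsilon/m^4$ for all $g\in\mathcal F_k$.

*Proof:* We may assume that $\int|f-g|\le\varepsilon$. Write $g=\nu*\varphi$, where $\nu=\sum_{i\le k}\omega_i\nu_i$ and each $\nu_i$ is a possibly degenerate normal law. In Model I the $\nu_i$ are point masses. Let $\mathbf E_i$ denote expectation under $\nu_i$.

If $\Psi=T*\varphi$, then
$$\Big|\int\Psi\,d(\nu-\gamma)\Big|\le\|T\|_\infty\,\varepsilon.\tag{9}$$
Call $\|T\|_\infty$ the *cost* of $\Psi$. Costs multiply for functions of disjoint sets of variables, and a complex exponential of frequency $\xi$ costs $e^{|\xi|^2/2}$. Put
$$\zeta_a=\frac{\sin z_a}{\sin t},\qquad e_j(x)=\frac{\sin\pi(mx-j)}{\pi(mx-j)}.$$
Then $e_j$ costs at most $\Lambda$, and a polynomial $P(\zeta)$ of degree at most $s$ costs at most $Ct^{-s}$. All polynomials $P$ below come from a fixed finite list.

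*Step 1: $\nu$ is concentrated near the cells.* The functions
$$W_1=\sin^2(\pi mx),\qquad W_2=\sum_a(\zeta_a^2-1)^2,\qquad W=W_1+W_2$$
vanish on the support of $\gamma$. By (9),
$$\int W_2\,d\nu\le C\varepsilon t^{-4},\qquad\int W\,d\nu\le Qt.\tag{10}$$

Assign $(x,z)$ to the cell $(\hat\jmath,\hat u)$, where $\hat\jmath$ is the integer nearest to $mx$ and $\hat u_a$ is the sign of $\zeta_a$, with ties broken arbitrarily. Let $\hat\nu(j,u)$, $j\in\mathbb Z$, be the resulting masses. If $|\Psi|\le C$, $|\Psi'|\le Cm$ and $\deg P\le s$, with $2\le s\le5$, then
$$|\Psi(x)P(\zeta)-\Psi(\hat\jmath h)P(\hat u)|\le C\big(W^{1/2}+W_2^{s/4}\big).\tag{11}$$
Indeed, $|mx-\hat\jmath|\le W_1^{1/2}$ and $|\zeta_a-\hat u_a|\le W_2^{1/2}$, while $|\zeta_a|\le CW_2^{1/4}$ if $W_2\ge1$.

Apply (9)–(11) to $e_jP$, for all multilinear monomials $P$ of degree at most four. The only remaining character of the cube is $\chi$, so there are numbers $\xi_j$ with
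$$\hat\nu(j,u)=\gamma_1(j,u)+\xi_j\chi(u)+O(Q\sqrt t).\tag{12}$$

*Step 2: one of any two adjacent sites of $J$ puts mass on $A$.* Over smooth even real functions $v$ supported in $[-0.4\pi,0.4\pi]$, the infimum of $\int v'^2/\int v^2$ is $25/16$. Choose $v$ for which this ratio is below $9/4$, and let $\hat v$ be its Fourier transform. Put
$$\psi(x)=(9/4-x^2)\,\hat v(x)^2.$$
This is a Schwartz function with spectrum in $[-0.8\pi,0.8\pi]$. It is nonpositive for $|x|\ge3/2$, and $\int\psi>0$ by Plancherel's identity.

For $0\le j<2M$, the function
$$\psi(mx-j-\tfrac12)\,(1+\zeta_1\cdots\zeta_5)/2$$
costs at most $C\Lambda^{0.64}t^{-5}$. Since $W_2\le Ct^{-4}$, (10) gives $\int W_2^{5/4}d\nu\le C\varepsilon t^{-5}$. Hence (9) and (11) yield
$$\sum_{l\in\mathbb Z}\psi(l-j-\tfrac12)\,\hat\nu(l,A)=\frac{16}Z\sum_{l\text{ even}}w_l\,\psi(l-j-\tfrac12)+O\big(\sqrt{kD}\,\Lambda^{-0.16}+Q\sqrt t\big),$$
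where now $w_l=0$ for $|l|>N$.

We have $|w_l-w_j|\le C|l-j|/S$, and Poisson summation gives $\sum_{l\text{ even}}\psi(l-j-\frac12)=\frac12\int\psi$. The right-hand side is therefore at least $c/Z$. On the left, only the terms $l=j$ and $l=j+1$ can be positive. Consequently,
$$\hat\nu(j,A)+\hat\nu(j+1,A)\ge c/Z.\tag{13}$$

*Step 3: counting the components.* Call a cell *occupied* if its $\hat\nu$-mass is at least $\omega_0=c_1\min_{|j|\le N}w_j/Z$, where $c_1$ is a small absolute constant. Note that $\omega_0\ge1/Q$. From (12), (13) and $\hat\nu\ge0$ we obtain three facts.

- At every site, all of $A$ or all of $B$ is occupied.
- At every site of $J$, the cell $b$ is occupied, since its mass exceeds that of the other cells of $B$ by $w_j/Z+O(Q\sqrt t)$.
- The set $J^*$ of sites of $J$ at which all of $A$ is occupied meets every pair of adjacent sites of $J$.

Thus at least $16(2N+1)+|J^*|$ cells are occupied.

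We claim that at most $k$ are. Each occupied cell receives mass at least $\omega_0/k$ from some component $i$, and then $\mathbf E_iW\le Qt$ by (10). It suffices to show that such a $\nu_i$ gives probability at least $1-Qt$ to a single cell, for then it cannot serve two.

Consider one of the six coordinates $x,z_1,\dots,z_5$, and the set where its term in $W$ is at most $1/100$. This set is a union of intervals of equal length, separated by gaps at least twice as long. By Markov's inequality, the gaps have probability at most $Qt$. Keep the interval nearest to the mean, and shift each of the others by its own length towards the mean. The shifted intervals are disjoint and lie in the gaps, and shifting does not decrease their normal probabilities. So the nearest interval has probability at least $1-Qt$. A union bound over the six coordinates proves the claim.

By (6), $|J^*|\le M$. The only set of at most $M$ points that meets all adjacent pairs in $\{0,\dots,2M\}$ is the set of odd integers. All our counts are therefore equalities, with the following consequences.

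- The components of $g$ correspond one-to-one to the occupied cells $(j_i,u_i)$, and each has $\omega_i\ge1/Q$.
- The occupied set is $A\cup\{b\}$ at the odd sites of $J$, and is $A$ or $B$ at every other site.

Moreover, for $\Psi$ as in (11) and $\deg P\le3$,
$$\Big(\mathbf E_i\big|\Psi(x)P(\zeta)-\Psi(j_ih)P(u_i)\big|^{4/3}\Big)^{3/4}\le Q\sqrt t.\tag{14}$$

*Step 4: only odd sites can be perturbed.* Let $\sigma=\tau$ in Model I and $\sigma=\sqrt\tau$ in Model II. The function $1-e^{-y_a^2/4}$ has bounded cost, so (9) gives $\mathbf E_i(1-e^{-y_a^2/4})\le Q\sigma^2$. Since $\nu_i$ is normal, it follows that $\mathbf E_i|y|^l\le Q\sigma^l$ for $l\le16$.

Let $\upsilon(y)$ be a coordinate $y_a$ (with $l=1$) or, in Model II, a function $y_ay_{a'}-\tau\mathbf 1_{[a=a']}$ (with $l=2$). Apply (9) to $e_j(x)P(\zeta)\upsilon(\sin y)$, where the sine acts coordinatewise and $\deg P\le s\le3$. Use (14), Hölder's inequality and $|\upsilon(\sin y)-\upsilon(y)|\le C|y|^{l+2}$. We obtain
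$$\Big|\sum_{i:\,j_i=j}\omega_iP(u_i)\,\mathbf E_i\upsilon-\sum_u\gamma_1(j,u)P(u)\int\upsilon\,d\Gamma^{j,u}\Big|\le Q\big(t^{5-s}+\sqrt t\,\sigma^l\big).\tag{15}$$
The second sum vanishes for $s=2$, by (4). In Model II with $l=1$ it vanishes for every $P$, because the $\Gamma^{j,u}$ are centered.

Choose $P$ equal to one at $u_i$ and to zero at the other occupied cells of its site. Degree two suffices if $j_i$ is even, and degree three always suffices. Then (15) gives the following.

- In Model I, $|\mathbf E_iy|\le Qt^3$ if $j_i$ is even.
- In Model II, $|\mathbf E_iy|\le Qt^{7/4}$ for all $i$, and $\|\operatorname{Cov}_i(y)-\tau I\|\le Qt^3$ if $j_i$ is even.

In Model I, put $R_\ell(y)=\langle V_\ell,y\rangle^2$. In Model II, let $\Pi_\ell=(I+V_\ell)/2$, a projection of rank $r$, and put
$$R_\ell(y)=r^{-1}\big\{|\Pi_\ell y|^4-2(r+2)\tau|\Pi_\ell y|^2+r(r+2)\tau^2\big\}.$$
The expectation of this polynomial under $N(0,\tau I+\Delta)$ is
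$$r^{-1}\big\{(\operatorname{tr}\Pi_\ell\Delta)^2+2\|\Pi_\ell\Delta\Pi_\ell\|_{\rm HS}^2\big\}\ge0.\tag{16}$$
For $\nu_i$, the mean $\mu=\mathbf E_iy$ changes this value by at most $Q(|\mu|^2\tau+|\mu|^4)\le Qt^6$. In both models, therefore,
$$\mathbf E_iR_\ell\ge-Qt^6\ \text{ for all }i,\qquad|\mathbf E_iR_\ell|\le Qt^6\ \text{ if }j_i\text{ is even}.\tag{17}$$
We also have $(\mathbf E_iR_\ell^4)^{1/4}\le Qt^5$.

By (4) and (16), the site $j_\ell$ contributes exactly $\varepsilon/Z$ to $\int R_\ell\,d\gamma$. Each other site $j_{\ell'}$ contributes an amount in $[0,\varepsilon/Z]$, and the remaining sites contribute zero.

*Step 5: a separating function.* Let
$$\vartheta(x)=(h^2-x^2)e^{-x^2/4},\qquad\Phi(x,y)=\sum_\ell\vartheta(x-j_\ell h)R_\ell(y).$$
The points $j_\ell h$ are at least $m-1$ apart, so
$$\int\Phi\,d\gamma\ge\frac{K\varepsilon}Z\Big(h^2-Cm^2e^{-(m-1)^2/4}\Big)\ge\frac{c\varepsilon}{m^4}.\tag{18}$$
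Under prior $1$ every $j_\ell$ is even, and $\vartheta\le0$ at the odd multiples of $h$. Hence (14) with $P=1$, Hölder's inequality and (17) give
$$\int\Phi\,d\nu\le\sum_{i,\ell}\omega_i\,\vartheta\big((j_i-j_\ell)h\big)\,\mathbf E_iR_\ell+Qt^{11/2}\le Qt^{11/2}.\tag{19}$$

It remains to compare the gap between (18) and (19) with $\int|f-g|$. The $(x,y)$-marginal of $f-g$ is
$$\int\varphi(x-x')\varphi(y-y')\,d(\gamma-\nu)(x',y').$$
Replace $\varphi(y-y')$ by its Taylor polynomial of degree four in $y'$. The remainder has $L_1$ norm at most $C|y'|^5$, so the marginal changes by at most $Q\sigma^5\le Qt^6$ in $L_1$. The result is $\varphi(y)F_x(y)$, where $F_x$ is a polynomial of degree at most four.

Let $\tilde R_\ell$ be the polynomial with $\tilde R_\ell*\varphi=R_\ell$, obtained by replacing monomials by Hermite polynomials. Then
$$\int\tilde R_\ell F_x\varphi\,dy=\int\varphi(x-x')R_\ell(y')\,d(\gamma-\nu).$$
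The integral $\int\tilde R_\ell^2\varphi$ is $2$ in Model I and $8(r+2)/r+O(Q\tau^2)$ in Model II, so it is bounded.

Finally, $\vartheta=T*\varphi$ with $|T(x)|\le C(1+x^2)e^{-x^2/2}$, whence $\sum_\ell|T(x-j_\ell h)|\le C$. By the Cauchy-Schwarz inequality and (3),
$$\int\Phi\,d(\gamma-\nu)\le C\int\Big(\int F_x^2\varphi\,dy\Big)^{1/2}dx\le C\int|f-g|+Qt^6.\tag{20}$$
Since $t^5\le Q\varepsilon$, the proposition follows from (18)–(20). ■

*Proof of Theorem 1:* For the upper bound, reject $\mathbf H_0$ when the estimate in (1) is at distance more than $\delta_n$ from $\mathcal F_k$. This shows that $\rho_n\le3\delta_n$.

For $k\ge1000m^3$, the lower bound follows from Propositions 2 and 3 and Le Cam's argument.

For $k<1000m^3$, one perturbation suffices. Make $z$ standard normal and ignore it. The null density and the random alternative are
$$f_0=\frac1k\sum_{j=0}^{k-1}\varphi(x-jh)\,G_0(y),\qquad f_V=f_0+\frac1k\varphi(x)H_V(y).$$
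The alternative splits the component at $j=0$ in two, so it lies in $\mathcal F_{k+1}$. We have $\int f_Vf_{V'}/f_0=1+\beta\kappa$ for a number $\beta\in[0,1/k]$. By Proposition 1(ii) and Jensen's inequality,
$$\big\|\mathbf Ef_V^{\otimes n}-f_0^{\otimes n}\big\|^2_{f_0^{\otimes n}}\le\mathbf E\exp(c_0^2Y+Qt^5)-1\le2^{Cc_0^2}e^{Qt^5}-1.$$
This is small for $c_0$ small.

Now let $g\in\mathcal F_k$ satisfy $\int|f_V-g|\le\varepsilon$. Step 1, with $W=W_1$ and $P=1$, gives mass $1/k+O(Q\sqrt t)$ to each of the $k$ sites. By the interval argument of Step 3, each site holds exactly one component of $g$. The second sum in (15) vanishes for $P=1$, by the symmetry of the split. Step 4 then gives $|\mathbf E_iR|\le Qt^6$ for every $i$, where $R$ is the polynomial attached to $V$. Applying (20) to $\Phi=e^{-x^2/4}R(y)$ yields
$$\int|f_V-g|\ge c\varepsilon/k\ge c\varepsilon/m^4.\qquad■$$

### C. Proof of Theorem 2

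Fix $k$ and $d\ge100k$, and let $n\to\infty$. Then $m$ and $\Lambda$ are fixed, and $\tau$ is a constant multiple of $t^{5/2}$. The symbols $O(\cdot)$ and $o(\cdot)$ may now depend on $k,d,\alpha$, but are uniform in $f$ and $g$. Suppose first that $k\ge1000m^3$.

*The priors.* Use the priors of Model II with two changes. Each $z_a$ is now a vector of $\mathbb R^{7k}$, having the density $q_\pm$ of $N(0,(1\pm t)I)$ when $u_a=\pm1$. Accordingly, $r=\lfloor(d-1-35k)/2\rfloor\ge0.3d$.

The factorization (5) holds with $\eta=(q_+-q_-)/(q_++q_-)$, whose variance is at most $Ckt^2$. The proof of Proposition 2 used the $z$-densities only through (5). It remains valid, with a harmless factor $k^5$ in the first term of (8).

*A projection adapted to $g$.* We must prove Proposition 3 again, because $g$ need no longer be a convolution with $\varphi$. Let $g\in\mathcal F_k$ satisfy $\int|f-g|\le\varepsilon$. From now on, $\mathbf E_i$ is expectation under the $i$th component of $g$ itself.

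Choose successively unit vectors $v_1,\dots,v_5\in\mathbb R^{7k}$ and a subspace $\mathcal E\subset\mathbb R^{2r}$ with the following property. Under every component of $g$, the variables $x$, $\langle v_1,z_1\rangle,\dots,\langle v_5,z_5\rangle$ and the projection $y_{\mathcal E}$ are uncorrelated, hence independent, and all but $x$ are centered. This imposes at most $6k$ linear conditions on each $v_a$, and $\mathcal E$ can be taken of codimension at most $7k$. The components of $f$ have the same property.

Let $s_{ia}$ be the variance of $\langle v_a,z_a\rangle$ under component $i$. Let $\zeta_{ia}$ be the affine function of $e^{-s_{ia}/2}$ that equals $\pm1$ when $s_{ia}=1\pm t$. Then $|\zeta_{ia}|\le C/t$. Since $\mathbf E_i\cos(\sqrt l\,\langle v_a,z_a\rangle)=e^{-ls_{ia}/2}$, independence gives a substitute for (9). If $\deg P\le s$, the sum
$$\sum_i\omega_i\,\mathbf E_iT(x)\;P(\zeta_i)\;\mathbf E_iF(y_{\mathcal E})\tag{21}$$
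differs from the corresponding sum for $f$ by at most $Ct^{-s}\|T\|_\infty\|F\|_\infty\,\varepsilon$. In particular, $\sum_i\omega_iW_2(\zeta_i)\le C\varepsilon t^{-4}$.

*Steps 1–3.* The $x$-marginal of $f$ does not depend on $n$, and that of $g$ converges to it in $L_1$. Apart from components of total weight $o(1)$, each component of $g$ therefore has an $x$-marginal within $o(1)$ of some $\varphi(x-j_ih)$ in $L_1$. To see this, pass to a subsequence along which the weights converge. By tightness and uniform integrability, the $x$-parameters of a component with positive limiting weight stay in a compact subset of $\mathbb R\times(0,\infty)$. Identifiability determines their possible limits.

Assign the exceptional components to arbitrary sites, and let $u_i$ be the vector of signs of $\zeta_i$. Let $\hat\nu(j,u)$ be the total weight assigned to the cell $(j,u)$.

Use (21) with $F=1$ and with the functions $\Psi=T*\varphi$ and $P$ of Steps 1 and 2. First replace $P(\zeta_i)$ by $P(u_i)$. As in (11), the error is $o(1)$ in Step 1, and at most $C\Lambda^{0.64}\varepsilon t^{-5}+o(1)$ in Step 2. Then replace $\mathbf E_iT(x)$ by $\Psi(j_ih)$, with total error $o(1)$. We obtain (12), with $o(1)$ in place of $O(Q\sqrt t)$, and (13).

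Each component now belongs to one cell by definition, so the count of Step 3 applies. Every weight is at least $\omega_0$, and the occupied sets are as before. In particular, no component is exceptional, and $\zeta_i=u_i+o(1)$.

*Step 4.* Write the covariance of $y_{\mathcal E}$ under component $i$ as $(1+\tau)I+\Delta_i$. For a unit vector $v\in\mathcal E$, let
$$\upsilon_i=e^{-(1+\tau+v^T\Delta_iv)/2}-e^{-(1+\tau)/2}.$$
Both $\upsilon_i$ and $\upsilon_i^2$ have the form $\mathbf E_iF(y_{\mathcal E})$ with $\|F\|_\infty\le C$. Applying (21) to $\upsilon_i^2$ gives $\Delta_i=O(\tau)$.

Next apply (21) to $\upsilon_i$, with $T*\varphi=e_j$ and $\deg P\le2$. By (4), the sum for $f$ is $O(\tau^2)$. Hence
$$\sum_{i:\,j_i=j}\omega_iP(u_i)\upsilon_i=O(t^3+\tau^2)+o(\tau)=o(\tau).$$
Interpolation gives $\Delta_i=o(\tau)$ whenever $j_i$ is even.

*Step 5.* Replace $\Pi_\ell$ by the projection onto the intersection of its range with $\mathcal E$. In the definition of $R_\ell$, replace $r$ by the rank $r_\ell\ge r-7k\ge r/2$ of this projection.

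Formula (16) is a polynomial identity in $\Delta$, so it gives $\mathbf E_i\tilde R_\ell$ when $\Delta=\Delta_i$. This expectation is nonnegative and $O(\tau^2)$ for all $i$, and it is $o(\tau^2)$ if $j_i$ is even.

Take $T*\varphi=\vartheta$, and integrate $\sum_\ell T(x-j_\ell h)\tilde R_\ell(y_{\mathcal E})$ against $f$ and against $g$. The first integral is at least $c\varepsilon/m^4$, as in (18), because $(r_\ell+2)\tau^2\ge\varepsilon/2$. The second is at most $o(\tau^2)$, by independence and the sign of $\vartheta$.

Under every component of $f$ and of $g$, the vector $y_{\mathcal E}$ is centered with covariance $I+O(\tau)$. By Taylor's formula in the covariance, its density is within $O(\tau^3)$, in $\|\cdot\|_\varphi$, of $\varphi$ times a polynomial of degree four. The argument for (20) thus bounds the difference of the two integrals by $C\int|f-g|+O(\tau^3)$. It follows that $\int|f-g|\ge c\varepsilon/m^4$ for $n$ large.

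*Small $k$.* For $k<1000m^3$, use $f_0$ and $f_V$ from the proof of Theorem 1. Identifiability of the $x$-marginal places exactly one component of $g$ at each site. Step 4 above, with $P=1$, gives $\Delta_i=o(\tau)$ for all $i$. Step 5 above, with $e^{-x^2/4}$ in place of $\vartheta$, gives $\int|f_V-g|\ge c\varepsilon/k\ge c\varepsilon/m^4$. ■
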